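# Online Convex Optimization with Missing Partial Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Online convex optimization is usually studied with one of two kinds of feedback: the whole gradient, or the loss value alone. A loss that passes through a black-box module gives something in between, because only the derivatives in the module's inputs are lost. In this paper, we determine the minimax regret for such feedback up to logarithmic factors. Suppose that $k$ partial derivatives are missing in each round, that they lie among $w$ coordinates announced before the learner acts, and that only $r$ coordinates are ever at risk. Against an adaptive adversary and for $T\gtrsim kwr^3$, the minimax regret is
$$\widetilde\Theta\big(\sqrt{k\,w\,r\,T}+\mathcal L_T\big),$$
where $\mathcal L_T$ is the full-information regret on the remaining coordinates, which may have any dimension and geometry. The upper bound is attained by **SeREW** (Secant-Response Exponential Weights). It queries a black-box lower-level learner, fits a Jacobian to differences of its responses, keeps every observed derivative, and uses the loss value to estimate only $k$ directional derivatives. With a fixed set of $k$ missing coordinates and Euclidean geometry in dimension $d$, the regret is $\widetilde{\mathcal O}(k^{3/2}\sqrt T)$, independent of $d$. The previous guarantees were $\mathcal O(T^{3/4})$ and $\widetilde{\mathcal O}(d^{3/2}\sqrt T)$. In contrast, a single missing derivative in an unannounced position raises the regret to $\widetilde\Theta(d\sqrt T)$.

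## 1 Introduction

In online convex optimization (OCO), a learner picks points $z_1,\dots,z_T$ in a convex set $\mathcal Z\subset\mathbb R^d$ while an adversary picks convex losses $f_1,\dots,f_T$. Performance is measured by the (pseudo-)regret
$$\mathrm{Reg}_T\triangleq\max_{z\in\mathcal Z}\ \mathbb E\sum_{t=1}^T\big(f_t(z_t)-f_t(z)\big).\tag{1}$$
With gradient feedback on a Euclidean ball, the regret is $\mathcal O(\sqrt T)$ in every dimension [1]. With value feedback only, the best known bound is $\widetilde{\mathcal O}(d^{3/2}\sqrt T)$ [2].

Many learning systems fit neither description. Consider a loss $F_t(z,\psi_t(z_{M_t}))$, in which $F_t$ can be differentiated and $\psi_t$ is a solver or simulator that reads a few coordinates $M_t$. The learner then obtains the value and all partial derivatives outside $M_t$. Lesage-Landry and Taylor [3] studied feedback of this kind with a fixed set $M_t$, under the name *partial bandit feedback*, and proved regret $\mathcal O(T^{3/4})$. Discarding the derivatives and applying [2] restores $\sqrt T$, but charges $d^{3/2}$ even if only one derivative is missing. To our knowledge, the optimal regret has remained open. It was not even known whether $\sqrt T$ regret is possible without a dependence on $d$.

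We study a model that also lets the missing set move. Write $z=(x,y)\in X\times Y=\mathcal Z$, with $x\in\mathbb R^r$ and $y\in\mathbb R^m$, and fix $1\le k\le w\le r$. Round $t$ proceeds as follows.

1. Knowing the past, the adversary chooses $f_t$, a Borel subgradient selection $G_t(\cdot)\in\partial f_t(\cdot)$, and sets $M_t\subseteq W_t\subseteq[r]$ with $|M_t|=k$ and $|W_t|=w$.
2. The learner is told $W_t$ and plays $z_t\in\mathcal Z$, possibly at random.
3. The learner observes $f_t(z_t)$, the set $M_t$, and all coordinates of $G_t(z_t)$ outside $M_t$.

The obvious approach is to run a bandit algorithm on $x$ and gradient descent on $y$. This controls the gain from changing one block at a time, whereas Eq. (1) allows both blocks to change together. The best $y$ depends on $x$, so exploration in $x$ must move $y$ along with it, in a direction that is not given.

Our aim of estimating only the missing derivatives follows the lower-level (LL) agnostic bilevel method of Qiu, Khanduri and Liu [4]. For offline nonconvex problems, they retain the available gradients and recover the unknown Jacobian from differences of a black-box LL solver's responses. Our algorithm has a similar bilevel structure. At the upper level (UL), exponential weights runs over candidate values of $x$. For each candidate, a black-box LL learner proposes a response $y$. Differences of these responses define a secant Jacobian, and hence a plane in which to explore. The loss value supplies $k$ directional derivatives within that plane, and the observed partial derivatives supply the rest. The responses need not vary smoothly with $x$.

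We make three contributions.

- We develop SeREW and prove regret $\widetilde{\mathcal O}(\sqrt{kwrT}+\mathcal L_T)$. The two terms add: the dimensions $k,w,r$ do not multiply the cost of learning $y$.
- We prove a lower bound that matches in every parameter up to logarithmic factors.
- We obtain three distinct rates for $k$ missing derivatives in Euclidean geometry: $k^{3/2}\sqrt T$ when their positions are fixed, $k\sqrt{dT}$ when the positions move with notice, and $d\sqrt{kT}$ when they move without notice.

## 2 Related Work

Three areas bear directly on our results.

**1) Optimization with Incomplete Gradients:** The $T^{3/4}$ bound of [3] combines exact partial gradients with the one-point estimator of [5]. Saha et al. [6] study losses that depend on a known scalar prediction which changes with the round. They obtain the rate $\min\{\sqrt{dT},T^{3/4}\}$, which is related to our case $k=w=1$. Our losses may depend on all coordinates. The guarantees in [4] concern stationarity for one fixed objective, with a sweep of response queries in each iteration. Here each loss can be evaluated only once.

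**2) Bandit Convex Optimization:** This is the corner $k=w=r=d$ of our model. Its adversarial regret was bounded by $\widetilde{\mathcal O}(d^{9.5}\sqrt T)$ in [7], by $\widetilde{\mathcal O}(d^{2.5}\sqrt T)$ in [8], and by $\widetilde{\mathcal O}(d^{1.5}\sqrt T)$ in [2]. We claim no novelty for the upper bound in that corner. Lower-bounding surrogate losses and their Gaussian estimators come from [7, 9, 10].

Rajaraman and Han [11] prove an $\Omega(d^{4/3}\sqrt T)$ lower bound using a Gaussian prior and a component that masks information. Their bound holds for stochastic losses, so ours, which uses an adaptive adversary, does not supersede it. Hiding a minimizer through a convex hull that is almost invisible in high dimension is an idea we take from [12].

**3) Combining Online Learners:** A base learner that is rarely selected receives noisy feedback. Compensating it through negative regret or a bonus is standard in corralling [13, 14]. We also use outlier removal [15], Catoni's influence function [16], sequential Rademacher complexity [17], and the block-repetition argument of [18]. The ingredients specific to this paper are the secant plane through the LL responses and the estimator that combines the value with a partial gradient.

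## 3 The SeREW Algorithm

Let $|\cdot|$ denote the Euclidean norm, and let $T\ge2$. SeREW takes as input an online linear learner $\mathcal A$ on $Y$ with regret $C\sqrt n$ after $n$ updates (Assumption 4.2). Its parameters are
$$\tau=(wT)^{-4},\quad \Lambda=8\ln(ewT),\quad J=\lceil\log_2T\rceil,\quad R=\sqrt{2w\Lambda},\quad s=\frac1{2\Lambda\sqrt w},$$
$$\beta=160\,kw\Lambda^2,\qquad \eta=\sqrt{\frac r{\beta T}},\qquad \kappa=\frac{4C}{\sqrt T}+2\eta\beta .$$
Fix a $1/T$-net $x^1,\dots,x^N\in X$ with $N\le(3T)^r$. The algorithm keeps a distribution $p_t$ on these candidates, and copies $\mathcal A_{i,j}$ of $\mathcal A$ for $i\in[N]$ and $0\le j\le J$. We omit the index $t$ when describing one round.

**Groups and responses.** Let $a_i\in\mathbb R^w$ be the restriction of $x^i$ to the coordinates in $W$. For a set $S\subseteq[N]$ of mass $q=p(S)$, put $\pi_i=p(i)/q$. Let $\mu$ and $\Sigma$ be the mean and covariance of $(a_i)_{i\in S}$ under $\pi$, and define
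$$P=(\Sigma+\tau^2I)^{1/2},\qquad b_i=P^{-1}(a_i-\mu).$$
Lemma B.1 constructs at most $J$ disjoint groups, of total mass at least $1-1/T$, in each of which $|b_i|\le R$ for all members.

A group and its members are *active* if $q\ge\kappa$. The level of an active group is $j=\lceil\log_2(1/q)\rceil$, which is at most $J$ because $\kappa\ge1/T$. Each member $i$ reads the current output $y^i$ of $\mathcal A_{i,j}$ and proposes $z^i=(x^i,y^i)$.

**Secant exploration.** For an active group, set
$$\bar z=\sum_{i\in S}\pi_iz^i,\qquad B=\sum_{i\in S}\pi_iz^ib_i^\top+\tau^2E_WP^{-1},\tag{2}$$
where $E_W$ embeds $\mathbb R^w$ as the coordinates in $W$. The rows of $B$ indexed by $W$ form the matrix $\Sigma P^{-1}+\tau^2P^{-1}=P$. The other rows of $BP^{-1}$ form a ridge-regression Jacobian of the proposals with respect to $a_i$. For equally weighted points $\mu\pm\delta\mathbf e_l$ and $\tau=0$, its columns are coordinate-wise response differences, the central version of those in [4].

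Draw $\xi\sim\mathcal N(0,I_w)$. Let $\rho_i=1+s\langle b_i,\xi\rangle$, and let $\bar\rho_i$ be $\rho_i$ clipped to $[0,2]$. Define
$$Z=\bar z+sB\xi,\qquad \widehat Z=\frac{\sum_{i\in S}\pi_i\bar\rho_iz^i}{\sum_{i\in S}\pi_i\bar\rho_i}.\tag{3}$$
The denominator is positive because $\sum_i\pi_i\rho_i=1$. The learner plays $\widehat Z$, which is always feasible and is very close to the point $Z$ of the secant plane.

**Loss estimator.** Once $M$ is revealed, let $\Pi$ be the orthogonal projector onto the $k$-dimensional space $\mathrm{span}\{P\mathbf e_l:l\in M\}$. Put $c_i=\Pi b_i$ and
$$\Delta_i=z^i-Z-B\Pi(b_i-s\xi).$$
The restriction of $\Delta_i$ to $W$ is $P(I-\Pi)(b_i-s\xi)$, whose coordinates in $M$ vanish. Hence $\langle G,\Delta_i\rangle$ can be computed from the observed part of $G=G_t(\widehat Z)$. The estimator is
$$\widehat\ell_i=f(\widehat Z)H_i+\rho_i\langle G,\Delta_i\rangle,\tag{4}$$
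$$H_i=\rho_i\Big(1+k-|\Pi\xi|^2+\frac{\langle c_i,\xi\rangle}s\Big)-|c_i|^2+s\langle c_i,\xi\rangle .$$
Finally, each active candidate is assigned a variance bound and a bonus:
$$\beta_i=\frac{20(1+|c_i|^2)}{s^2},\qquad \alpha_i=\frac1q\Big(\frac{4C}{\sqrt T}+2\eta\beta_i\Big).$$

> **Algorithm 1: SeREW.** Start with $p_1$ uniform. For $t=1,\dots,T$:
>
> 1. Receive $W_t$, form the groups, and read the responses of the active candidates.
> 2. Select an active group $S_t$, each with probability equal to its mass, and play $z_t=\widehat Z$ from Eq. (3). With the leftover probability, set $S_t=\emptyset$ and play any point of $\mathcal Z$.
> 3. Observe the feedback, and let $g$ be the $y$-part of the subgradient. For each $i\in S_t$, update $\mathcal A_{i,j}$ with the loss vector $\bar\rho_i\,g/(2^{j+1}q)$.
> 4. Set $\gamma_i=\alpha_i-\mathbf 1\{i\in S_t\}\,\widehat\ell_i/q$ for active $i$, and $\gamma_i=2$ otherwise.
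> 5. Update $p_{t+1}(i)\propto p_t(i)\,\big(1+\eta\gamma_i+\eta^2\gamma_i^2/2\big)$.

To see why Eqs. (3) and (4) fit together, consider the tangent values
$$\ell_i\triangleq f(\widehat Z)+\langle G,z^i-\widehat Z\rangle.\tag{5}$$
By convexity, $\ell_i\le f(z^i)$, so no candidate is overcharged. By Eq. (3), the average of the $\ell_i$ with weights $\pi_i\bar\rho_i$ is exactly the learner's loss. Gaussian integration by parts shows that $\widehat\ell_i$ has almost the same mean as $\bar\rho_i\ell_i$, so the estimator inherits both properties in expectation.

## 4 Theoretical Performance Analysis

### 4.1 Assumptions

Let $\|\cdot\|$ be any norm on $\mathbb R^m$, and extend it by $\|(x,y)\|=|x|+\|y\|$. The case $m=0$ is allowed.

**Assumption 4.1 (Domain and Losses).**
*1)* $X$ and $Y$ are nonempty compact convex subsets of the unit balls of $|\cdot|$ and $\|\cdot\|$, respectively.
*2)* Each $f_t:\mathbb R^{r+m}\to\mathbb R$ is convex and $1$-Lipschitz in $\|\cdot\|$, and $|f_t|\le1$ on $\mathcal Z$.

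We assume no smoothness, strong convexity or separability.

**Assumption 4.2 (LL Learner).** $\mathcal A$ is deterministic. For all $n\le T$ and all loss vectors with $\|g_u\|_*\le1$, its outputs $y_u\in Y$ satisfy $\max_{y\in Y}\sum_{u=1}^n\langle g_u,y_u-y\rangle\le C\sqrt n$.

**Definition 4.3 (Minimax Regrets).** $\mathfrak R_T$ is the infimum over learners of the supremum over adversaries of Eq. (1), in the game of Section 1 under Assumption 4.1. $\mathcal L_T$ is the minimax worst-case regret of deterministic full-information learners on $Y$ over $T$ linear losses with $\|g_t\|_*\le1$.

Assumption 4.2 places no restriction on $Y$: by Lemma B.3, it can always be met with $C=14\mathcal L_T/\sqrt T$.

### 4.2 Main Regret Results

**Theorem 4.4 (Upper Bound).** *Under Assumptions 4.1 and 4.2, SeREW satisfies*
$$\mathrm{Reg}_T\le405\,\Lambda^2\sqrt{kwrT}+26\,J\,C\sqrt T$$
*against every adaptive adversary.*

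Appendix C contains the proof. Each of the three dimensions has its own role. The log-size of the net is of order $r$. Keeping the weights $\rho_i$ nonnegative with high probability limits exploration to $s^2\approx1/w$. The value is used to estimate $k$ derivatives, each with variance of order $1/s^2$.

**Theorem 4.5 (Lower Bound).** *Let $X$ be the Euclidean unit ball and let $T\ge\max\{48,kwr^3\}$. For every $Y$,*
$$\mathfrak R_T\ge\max\Big\{\frac{\sqrt{kwrT}}{280\ln T}-1,\ \ \mathcal L_T\Big\}.$$

Appendix D contains the proof. The adversary penalizes leaving a small ball around the posterior mean of a hidden target. The penalty vanishes at the target, yet with high probability neither its value nor its gradient reveals anything about the target. The only useful signal lies in the missing coordinates, which receive at most a $k/w$ share of the learner's exploration.

Combining both theorems with Lemma B.3 gives the following.

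**Corollary 4.6.** *Let $X$ be the Euclidean unit ball, and let $T$ exceed both $kwr^3$ and an absolute constant. Then*
$$\mathfrak R_T=\widetilde\Theta\big(\sqrt{kwrT}+\mathcal L_T\big),$$
*where only absolute constants and powers of $\log T$ are hidden.*

## 5 Consequences

This paper has no experiments. We instead specialize Corollary 4.6.

**Case 1) Euclidean Geometry.** Let $X$ and $Y$ be Euclidean unit balls and let $d=r+m$, so that $\mathcal L_T=\mathcal O(\sqrt T)$.

| Missing derivatives | $(k,w,r)$ | Minimax regret, up to logarithms |
|---|---|---|
| Fixed positions | $(k,k,k)$ | $k^{3/2}\sqrt T$ |
| Moving, announced | $(k,k,d)$ | $k\,d^{1/2}\sqrt T$ |
| Moving, unannounced | $(k,d,d)$ | $k^{1/2}d\,\sqrt T$ |
| All of them | $(d,d,d)$ | $d^{3/2}\sqrt T$ |

The first row is partial bandit feedback. Moving down the table replaces one factor $\sqrt k$ by $\sqrt d$ at each step.

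**Case 2) Other Geometries.** For $T\ge m\ge2$, the simplex with the $\ell_1$ norm has $\mathcal L_T=\Theta(\sqrt{T\log m})$, and the cube with the $\ell_\infty$ norm has $\mathcal L_T=\Theta(\sqrt{mT})$. On the cube, missing derivatives therefore cost only logarithmic factors as long as $kwr\le m$. In particular, $m^{1/3}$ fixed coordinates can go unobserved at essentially no cost.

## 6 Conclusion

We determined, up to logarithmic factors, the long-horizon minimax regret of OCO with missing partial derivatives. It is the full-information regret of the reliable coordinates plus $\sqrt{kwrT}$. The algorithm resembles the LL-agnostic method of [4]: it keeps the derivatives that are available and obtains the coupling between blocks from differences of black-box responses.

## Appendix A: Discussion

**Computation.** SeREW keeps up to $(J+1)(3T)^r$ copies of $\mathcal A$. Apart from the calls to $\mathcal A$, its running time is polynomial in $T$ and $m$ for fixed $r$, but exponential in $r$.

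**Scope.** The upper bound holds for every $T\ge2$. For oblivious adversaries, Eq. (1) is the usual expected regret. The $\sqrt{kwrT}$ lower bound uses an adaptive adversary and a long horizon. We do not determine the exact dependence on $k,w,r$ for oblivious adversaries or for $T<kwr^3$.

## Appendix B: Supporting Lemmas

The parameter choices give the following facts, which we use throughout:
$$\Lambda\ge\max\{8,\ J,\ \ln(3T),\ \ln(1+\tau^{-2})\},\qquad sR=(2\Lambda)^{-1/2}\le\tfrac14,\qquad s\sqrt w\le\tfrac1{16}.$$
In every group, $\sum_i\pi_ib_i=0$ and $\sum_i\pi_ib_ib_i^\top\preceq I$. A standard Gaussian exceeds $u\ge0$ in absolute value with probability at most $e^{-u^2/2}$.

**Lemma B.1.** *Let $p$ be a positive distribution on points with $|a_i|\le1$. There are at most $J$ disjoint groups, of total mass at least $1-1/T$, in each of which $|b_i|\le R$ for all members.*

*Proof.* Let $p'$ be $p$ conditioned on the points not yet grouped. For a set $S$ of such points, with weighted mean $\mu_S$, define
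$$A(S)=\tau^2I+\sum_{i\in S}p'(i)(a_i-\mu_S)(a_i-\mu_S)^\top .$$
Start with all ungrouped points. While some $i\in S$ has $(a_i-\mu_S)^\top A(S)^{-1}(a_i-\mu_S)>R^2$, remove it. Each removal gives
$$\det A(S\setminus i)\overset{(a)}\le\det\big(A(S)-p'(i)(a_i-\mu_S)(a_i-\mu_S)^\top\big)\overset{(b)}\le e^{-p'(i)R^2}\det A(S),$$
where (a) holds because recentering reduces a second-moment matrix, and (b) is the rank-one determinant formula. Since $\tau^2I\preceq A(S)\preceq(1+\tau^2)I$, the removed mass is at most $w\Lambda/R^2=1/2$.

At termination, $A(S)\preceq P^2$, so $|b_i|\le R$ on $S$. Declare $S$ a group and repeat. After $J$ repetitions, the ungrouped mass is at most $2^{-J}\le1/T$. ∎

**Lemma B.2.** *Let $h:\mathbb R^w\to\mathbb R$ be convex and $1$-Lipschitz, let $\xi\sim\mathcal N(0,I_w)$, and let $\delta>0$. Suppose that $\Gamma=\Gamma(\xi)$ and $\chi=\chi(\xi)\ge0$ satisfy $|\Gamma|\le1$, $\mathbb E\chi\le\delta^2$, and*
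$$h(\xi')\ge h(\xi)+\langle\Gamma,\xi'-\xi\rangle-\chi\quad\text{for all }\xi'.$$
*Then $\mathbb E|\Gamma-\nabla h(\xi)|^2\le4w\delta$.*

*Proof.* Apply the hypothesis and the gradient inequality at $\xi'=\xi\pm\delta\mathbf e_l$. Almost surely,
$$\delta\,|\Gamma_l-\partial_lh(\xi)|\le h(\xi+\delta\mathbf e_l)+h(\xi-\delta\mathbf e_l)-2h(\xi)+\chi .$$
The function $\psi(u)=\mathbb Eh(\xi+u\mathbf e_l)$ has $\psi''(u)=\mathbb E[\xi_l\,\partial_lh(\xi+u\mathbf e_l)]\le1$. The right side therefore has mean at most $2\delta^2$. Since $|\Gamma_l-\partial_lh|\le2$, we get $\mathbb E|\Gamma_l-\partial_lh|^2\le4\delta$. Sum over $l$. ∎

**Lemma B.3.** *Assumption 4.2 can be satisfied with $C=14\mathcal L_T/\sqrt T$.*

*Proof.* If $Y$ is a single point, there is nothing to prove. Otherwise $\mathcal L_T>0$. Define
$$\mathrm{Rad}_n=\sup\ \mathbb E\max_{y\in Y}\sum_{u=1}^n\sigma_u\langle g_u(\sigma_1,\dots,\sigma_{u-1}),y\rangle,$$
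where the $\sigma_u$ are independent uniform signs and the supremum is over maps $g_u$ into the dual unit ball. The sequential symmetrization theorem of [17] bounds the minimax regret over $n$ rounds by $2\,\mathrm{Rad}_n$. A randomized strategy can be replaced by its mean, since the losses are linear. Thus $\mathcal L_n\le2\,\mathrm{Rad}_n$.

For $n\le T$, form $n$ blocks of $L=\lfloor T/n\rfloor\ge T/(2n)$ rounds, and use zero losses in the remaining rounds. In each round of block $u$, present $-g_u(\sigma_1,\dots,\sigma_{u-1})$ times a fresh uniform sign. Let $V_u$ be the sum of the block's signs, and let $\sigma_u$ be the sign of $V_u$, with ties broken by a fair coin.

Every learner has expected loss zero, and the $|V_u|$ are independent of the $\sigma_u$. Jensen's and Khintchine's inequalities give
$$\mathcal L_T\ge\mathbb E|V_1|\cdot\mathrm{Rad}_n\ge\sqrt{L/2}\ \mathrm{Rad}_n .$$
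Hence $\mathcal L_n\le4\mathcal L_T\sqrt{n/T}$.

Now run near-optimal learners on consecutive epochs of lengths $1,2,4,\dots$. Their bounds also hold on incomplete epochs, by padding with zero losses. Since $4\sum_{2^j\le n}2^{j/2}<13.7\sqrt n$, the claim follows. ∎

## Appendix C: Theoretical Analysis of the Upper Bound

Let $\mathbb E_t$ condition on the past and on the adversary's choices in round $t$. These determine the groups, the responses, $B$, $\Pi$, $\beta_i$ and $\alpha_i$. For an active group $S$, let $\mathbb E_S$ condition further on $S_t=S$, so that only $\xi$ is random. The $L^p$ norms below refer to $\mathbb E_S$.

The set $\mathcal Z$ has diameter at most $4$, and $\|G\|_*\le1$. By Eq. (2) and Cauchy–Schwarz,
$$\|B\zeta\|\le2\sum_i\pi_i|\langle b_i,\zeta\rangle|+\tau|\zeta|\le3|\zeta|\quad\text{for all }\zeta\in\mathbb R^w.\tag{6}$$
Define the vector field $F_i(\xi)=\rho_i\,\Pi(b_i/s-\xi)$. Its divergence is $|c_i|^2-s\langle c_i,\xi\rangle-k\rho_i$, so
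$$H_i=\rho_i+\langle\xi,F_i\rangle-\operatorname{div}F_i.\tag{7}$$

### C.1 Second Moment of the Estimator

**Lemma C.1.** *The $L^2$ norms of $\rho_i$, $H_i$, $|F_i|$ and $\widehat\ell_i$ are at most $\sqrt{\beta_i}$. Moreover, $\sum_i\pi_i\beta_i\le\beta$ and $\beta_i\le\beta R^2$.*

*Proof.* A standard Gaussian has $L^4$ norm $3^{1/4}\le4/3$. Hence $\|\rho_i\|_{L^4}\le4/3$ and $\||\xi|\|_{L^4}\le\frac43\sqrt w$. Also,
$$\|k-|\Pi\xi|^2\|_{L^4}=(12k^2+48k)^{1/4}\le3\sqrt k .$$
Using Hölder's inequality, $|c_i|\le R\le1/(4s)$ and $\sqrt k\le\sqrt w\le1/(16s)$, we obtain
$$\|H_i\|_{L^2}\le\frac43\Big(4\sqrt k+\frac{4|c_i|}{3s}\Big)+|c_i|^2+s|c_i|\le\frac{1+3|c_i|}s,$$
$$\||F_i|\|_{L^2}\le\frac43\Big(\frac{|c_i|}s+\frac43\sqrt w\Big)\le\frac{1+3|c_i|}s .$$
Since $\Delta_i=z^i-\bar z-Bc_i-sB(I-\Pi)\xi$, Eq. (6) gives
$$\|\rho_i\langle G,\Delta_i\rangle\|_{L^2}\le\frac43\big(4+3|c_i|+4s\sqrt w\big)\le\frac{1+|c_i|}s .$$
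Thus $\|\widehat\ell_i\|_{L^2}\le(2+4|c_i|)/s\le\sqrt{\beta_i}$. The last two claims follow from $\sum_i\pi_i|c_i|^2\le\operatorname{tr}\Pi=k$, from $|c_i|\le R$, and from $\beta=40k/s^2$. ∎

### C.2 Mean of the Estimator

**Lemma C.2.** *Let $D=\|Z-\widehat Z\|$. Then $\|\rho_i-\bar\rho_i\|_{L^2}\le\tau$ and $\|D\|_{L^2}\le5\tau$.*

*Proof.* The variable $\rho_i-1$ is centered Gaussian with variance at most $1/(2\Lambda)$. Therefore
$$\mathbb E_S(\rho_i-\bar\rho_i)^2\le\int_0^\infty2u\,e^{-\Lambda(1+u)^2}du\le e^{-\Lambda}/\Lambda\le\tau^2 .$$
Using Eq. (2), $\sum_i\pi_i\rho_i=1$ and $\sum_i\pi_i\bar\rho_i(z^i-\widehat Z)=0$, we have
$$Z-\widehat Z=\sum_i\pi_i(\rho_i-\bar\rho_i)(z^i-\widehat Z)+s\tau^2E_WP^{-1}\xi .$$
The two terms have $L^2$ norms at most $4\tau$ and $s\tau\sqrt w\le\tau$. ∎

**Lemma C.3.** *Let $\varepsilon=36\sqrt{\beta\Lambda}/T$. For every active group $S$, every $i\in S$ and every $y\in Y$,*
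$$\mathbb E_S\widehat\ell_i\le f(x^i,y)+\mathbb E_S\big[\bar\rho_i\langle g,y^i-y\rangle\big]+\varepsilon,\tag{8}$$
$$\sum_{i\in S}\pi_i\,\mathbb E_S\widehat\ell_i\ge\mathbb E_Sf(\widehat Z)-\varepsilon.\tag{9}$$

*Proof.* Let $h(\xi)=f(\bar z+sB\xi)$ and $\Gamma=sB^\top G$. By Eq. (6), $h$ is $1$-Lipschitz and $|\Gamma|\le1$. The function $h$ is also convex. The subgradient inequality at $\widehat Z$ gives
$$h(\xi')\ge h(\xi)+\langle\Gamma,\xi'-\xi\rangle-2D\quad\text{for all }\xi'.$$
Lemma B.2 with $\delta^2=10\tau$ then yields $\||\Gamma-\nabla h|\|_{L^2}\le4\sqrt w\,\tau^{1/4}$.

By Eq. (5) and the definition of $\Delta_i$,
$$\rho_i\ell_i=\rho_i\big(f(\widehat Z)+\langle G,Z-\widehat Z\rangle\big)+\langle\Gamma,F_i\rangle+\rho_i\langle G,\Delta_i\rangle .$$
Since $h$ is Lipschitz and $F_i$ is polynomial, Eq. (7) and Gaussian integration by parts give
$$\mathbb E_S[hH_i]=\mathbb E_S\big[\rho_ih+\langle\nabla h,F_i\rangle\big].$$
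Combining these identities with Eq. (4),
$$\mathbb E_S[\widehat\ell_i-\rho_i\ell_i]=\mathbb E_S\Big[(f(\widehat Z)-h)H_i+\rho_i\big(h-f(\widehat Z)-\langle G,Z-\widehat Z\rangle\big)+\langle\nabla h-\Gamma,F_i\rangle\Big].$$
It follows that
$$\big|\mathbb E_S[\widehat\ell_i-\bar\rho_i\ell_i]\big|+\tau\overset{(a)}\le\sqrt{\beta_i}\big(15\tau+4\sqrt w\,\tau^{1/4}\big)+6\tau\le25\sqrt{w\beta_i}\,\tau^{1/4}\overset{(b)}\le\varepsilon,\tag{10}$$
where (a) uses Cauchy–Schwarz, Lemmas C.1 and C.2, and $|\ell_i|\le5$, and (b) uses $\beta_i\le2\beta w\Lambda$ and $\tau^{1/4}=1/(wT)$.

By convexity, $\ell_i\le f(x^i,y)+\langle g,y^i-y\rangle$. Also $\bar\rho_i\ge0$, and $\mathbb E_S\bar\rho_i=1$ by symmetry. Together with Eq. (10), this proves Eq. (8).

By Eq. (3), $\sum_i\pi_i\bar\rho_i\ell_i=f(\widehat Z)\sum_i\pi_i\bar\rho_i$. By Lemma C.2, $\mathbb E_S|\sum_i\pi_i\bar\rho_i-1|\le\tau$. Together with Eq. (10), this proves Eq. (9). ∎

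### C.3 Regret of the Lower-Level Learners

Fix a candidate $i$ and a point $y\in Y$. If $i$ belongs to an active group $S$ of mass $q$ in round $t$, define
$$\Upsilon_t=\mathbb E_S\big[\bar\rho_i\langle g,y^i-y\rangle\big]-\frac{4C}{q\sqrt T}.$$
Otherwise set $\Upsilon_t=0$.

**Lemma C.4.** $\mathbb E\sum_t\Upsilon_t\le(J+1)C\sqrt T$.

*Proof.* Let $n_j$ be the number of updates made to $\mathcal A_{i,j}$. Its loss vectors have dual norm at most one, because $\bar\rho_i\le2$ and $2^jq\ge1$. On every sample path,
$$\sum_t\frac{\mathbf 1\{i\in S_t\}}{q}\,\bar\rho_i\langle g,y^i-y\rangle\overset{(a)}\le\sum_{j=0}^J2^{j+1}C\sqrt{n_j}\overset{(b)}\le(J+1)C\sqrt T+\frac C{\sqrt T}\sum_{j=0}^J4^jn_j,$$
where (a) applies Assumption 4.2 to each copy and (b) is the AM–GM inequality. Since $2^j\le2/q$,
$$\sum_j4^jn_j\le\sum_t\frac{4\cdot\mathbf 1\{i\in S_t\}}{q^2}.$$
Take expectations, using that an active group is selected with probability $q$. ∎

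### C.4 Descent in the Potential Function

For the same candidate $i$, let $\Phi_t=-\ln p_t(i)$.

**Lemma C.5.** *If $T\ge kwr$, then*
$$\frac{\mathbb E_t[\Phi_{t+1}-\Phi_t]}\eta\le f_t(x^i,y)-\mathbb E_tf_t(z_t)+\Upsilon_t+6J\kappa+2\varepsilon+\frac4T .$$

*Proof.* The hypothesis gives $\eta R^2=\sqrt{wr/(40kT)}\le1/6$. In particular, $\eta\le1/2$, and $\eta\beta_u\le\beta/6$ for every active candidate $u$. For such a candidate,
$$q\alpha_u^2\le\frac{2(4C/\sqrt T)^2}q+\frac{8\eta^2\beta_u^2}q\overset{(a)}\le2+\frac{4\eta\beta_u^2}\beta\le2+\frac23\beta_u\le\beta_u,$$
where (a) uses $\max\{4C/\sqrt T,\,2\eta\beta\}\le q\le1$. By Lemma C.1,
$$\frac\eta2\,\mathbb E_t\gamma_u^2\le\eta\Big(\alpha_u^2+\frac{\beta_u}q\Big)\le\frac{2\eta\beta_u}q.\tag{11}$$

Let $\phi(v)=1+v+v^2/2>0$. Since $\phi(v)\phi(-v)=1+v^4/4\ge1$, we have $\ln\phi(v)\ge-\ln\phi(-v)\ge v-v^2/2$. The update rule therefore gives
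$$\frac{\Phi_{t+1}-\Phi_t}\eta\le\sum_up_t(u)\Big(\gamma_u+\frac\eta2\gamma_u^2\Big)-\Big(\gamma_i-\frac\eta2\gamma_i^2\Big).\tag{12}$$

We first bound the sum in Eq. (12). By Lemma B.1, the inactive mass $q_0$ is at most $J\kappa+1/T$. Summing over the active groups,
$$\begin{aligned}\mathbb E_t\sum_up_t(u)\Big(\gamma_u+\frac\eta2\gamma_u^2\Big)&\overset{(a)}\le\sum_S\Big(\kappa+2\eta\beta-q_S\big(\mathbb E_Sf_t(\widehat Z)-\varepsilon\big)\Big)+3q_0\\&\overset{(b)}\le-\mathbb E_tf_t(z_t)+2J\kappa+\varepsilon+4q_0,\end{aligned}$$
where (a) uses Eqs. (9) and (11) with $\sum_u\pi_u\beta_u\le\beta$, and (b) uses $2\eta\beta\le\kappa$ and $|f_t|\le1$.

We next bound the last term of Eq. (12). If $i$ is active, Eqs. (11) and (8) give
$$\mathbb E_t\Big[\gamma_i-\frac\eta2\gamma_i^2\Big]\ge\frac{4C}{q\sqrt T}-\mathbb E_S\widehat\ell_i\ge-f_t(x^i,y)-\Upsilon_t-\varepsilon .$$
If $i$ is inactive, the left side equals $2-2\eta\ge1\ge-f_t(x^i,y)$, so the same final bound holds. Substituting both estimates into Eq. (12) proves the lemma. ∎

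### C.5 Proof of Theorem 4.4

If $T<kwr$, then $\mathrm{Reg}_T\le2T\le2\sqrt{kwrT}$, and we are done.

Otherwise fix $(x,y)\in\mathcal Z$, and choose $i$ with $|x^i-x|\le1/T$. Replacing $x$ by $x^i$ changes the total loss by at most one. Sum Lemma C.5 over $t$, using $\Phi_1=\ln N\le r\Lambda$, $\Phi_{T+1}\ge0$ and Lemma C.4:
$$\begin{aligned}\mathbb E\sum_t\big(f_t(z_t)-f_t(x,y)\big)&\le\frac{r\Lambda}\eta+6J\kappa T+(J+1)C\sqrt T+2\varepsilon T+5\\&=(\Lambda+12J)\sqrt{r\beta T}+(25J+1)C\sqrt T+72\sqrt{\beta\Lambda}+5\\&\overset{(a)}\le32\Lambda\sqrt{r\beta T}+26JC\sqrt T,\end{aligned}$$
where (a) uses $1\le J\le\Lambda$ and $\Lambda T\ge16$. Since $32\sqrt{160}\le405$, the theorem follows. ∎

## Appendix D: Theoretical Analysis of the Lower Bound

The symbols introduced in this appendix are local to it.

### D.1 The Adversary

Set
$$\lambda=10\ln T,\quad\delta=\frac1{\sqrt r},\quad\nu^2=\frac1{r\lambda},\quad\sigma^2=\frac1{16\lambda},\quad\epsilon=\frac1{14}\sqrt{\frac{wr^3}{kT}}\le\frac1{14}.$$
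Draw $\theta\sim\mathcal N(0,\nu^2I_r)$. Independently in each round, draw $\zeta_t\sim\mathcal N(0,\sigma^2)$, a uniform $w$-subset $W_t$ of $[r]$, and a uniform $k$-subset $M_t$ of $W_t$. Let $D_t$ be the coordinate projector onto $M_t$.

Start from $\mu_1=0$ and $\Sigma_1=\nu^2I$. When the learner plays $(x_t,y_t)$, define
$$n_t=|x_t-\mu_t|,\qquad u_t=D_t(x_t-\mu_t),\qquad o_t=\zeta_t-\epsilon\langle\theta-\mu_t,u_t\rangle,$$
$$\mu_{t+1}=\mu_t-\frac{\epsilon\,o_t\,\Sigma_tu_t}{\sigma^2+\epsilon^2u_t^\top\Sigma_tu_t},\qquad\Sigma_{t+1}=\Sigma_t-\frac{\epsilon^2\,\Sigma_tu_tu_t^\top\Sigma_t}{\sigma^2+\epsilon^2u_t^\top\Sigma_tu_t}.\tag{13}$$
Let $K_t$ be the convex hull of $\theta$ and the closed ball of radius $\delta$ around $\mu_t$. The loss in round $t$ is
$$f_t(x,y)=\tfrac14\operatorname{dist}(x,K_t)-\epsilon\langle D_t(\theta-\mu_t),x-\mu_t\rangle+\zeta_t.\tag{14}$$
It is convex and is fixed before $x_t$ is played. For the distance term, the adversary reports the subgradient zero on $K_t$ and the gradient elsewhere. If Eq. (14) violates Assumption 4.1, the adversary uses the zero loss instead. We call this the *real game*.

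In the *ideal game*, the same learner receives the value $\frac14(n_t-\delta)_++o_t$. It also receives the coordinates outside $M_t$ of the gradient of $\frac14(|x-\mu_t|-\delta)_+$, taken to be zero if $n_t\le\delta$. Both games use the same random variables and the same random seed for the learner. Until Section D.4, all quantities refer to the ideal game.

Let $\mathcal H_t$ be generated by the seed and $(W_j,M_j,o_j)_{j<t}$. Then $x_t$ is determined by $(\mathcal H_t,W_t)$. The only information about $\theta$ comes from the linear Gaussian observations $o_j$, and Eq. (13) is the corresponding Bayes update. Hence
$$\theta\mid(\mathcal H_t,W_t,M_t)\sim\mathcal N(\mu_t,\Sigma_t),\qquad\Sigma_t\preceq\nu^2I.\tag{15}$$
In particular, $\mathbb E|\theta-\mu_t|^4\le3(r\nu^2)^2\le1$. Jensen's inequality gives $\mathbb E|\mu_t|^4\le\mathbb E|\theta|^4\le1$, so $\|n_t\|_{L^4}\le2$.

### D.2 Agreement of the Two Games

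Let $\mathcal E$ be the event that, for all $t\le T$,
$$\|\theta-\mu_t\|_\infty\le\delta,\qquad\langle\theta-\mu_t,x_t-\mu_t\rangle\le\delta n_t,\qquad|\zeta_t|\le\tfrac14 .$$

**Lemma D.1.** *We have $\Pr(\mathcal E^c)\le3T^{-3}$. On $\mathcal E$, we have $\theta\in X$ and $n_t\le3$, every loss in Eq. (14) satisfies Assumption 4.1, and the two games have identical actions and feedback.*

*Proof.* The event consists of $T(r+2)$ scalar conditions. By Eq. (15) and the choice of $\sigma$, each fails with probability at most $e^{-\lambda/2}=T^{-5}$. Since $r\le T$, the probability bound follows.

On $\mathcal E$, we have $|\theta-\mu_t|\le1$ for all $t$, and $t=1$ gives $\theta\in X$. Thus $|x-\mu_t|\le3$ and $\operatorname{dist}(x,K_t)\le|x-\theta|\le2$ on $X$. The loss in Eq. (14) is therefore $(\frac14+\frac1{14})$-Lipschitz, and on $\mathcal Z$ it is bounded by $\frac12+\frac3{14}+\frac14<1$.

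If $n_t\le\delta$, the distance term contributes zero to both the value and the subgradient. Otherwise let $v=(x_t-\mu_t)/n_t$. The half-space $\{x:\langle v,x-\mu_t\rangle\le\delta\}$ contains both the ball and $\theta$, so it contains $K_t$. Hence the projection of $x_t$ onto $K_t$ is $\mu_t+\delta v$, the distance is $n_t-\delta$, and its gradient is $v$.

The linear term in Eq. (14) has zero derivatives outside $M_t$. So the feedback agrees in both cases, and induction on $t$ finishes the proof. ∎

### D.3 Regret in the Ideal Game

Since $\theta\in K_t$, on $\mathcal E$ the regret against $\theta$ equals
$$\mathcal R\triangleq\sum_{t=1}^T\Big(\tfrac14(n_t-\delta)_+-\epsilon\langle\theta-\mu_t,u_t\rangle+\epsilon\,|D_t(\theta-\mu_t)|^2\Big).$$

**Lemma D.2.** $\mathbb E\mathcal R\ge\sqrt{kwrT}/(28\lambda)$.

*Proof.* Let $Q=\mathbb E\sum_t(n_t-\delta)_+$. By Eq. (15), the middle term of $\mathcal R$ has mean zero. The set $M_t$ is a uniform $k$-subset of $[r]$, independent of $(\theta,\mathcal H_t)$. Hence
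$$\mathbb E\mathcal R=\frac Q4+\frac{\epsilon k}r\sum_t\mathbb E\operatorname{tr}\Sigma_t.\tag{16}$$
If $Q\ge T/r$, then $\mathbb E\mathcal R\ge T/(4r)\ge\frac14\sqrt{kwrT}$, because $T\ge kwr^3$. So assume $Q<T/r$.

On $\mathcal E$, we have $n_t^2\le\delta^2+4(n_t-\delta)_+$. Since $T\ge48$, we also have $\mathbb E[n_t^2\mathbf 1_{\mathcal E^c}]\le4\sqrt{3T^{-3}}\le1/T\le1/r$. Therefore
$$\sum_t\mathbb En_t^2\le\frac{2T}r+4Q\le\frac{6T}r .$$
For every $t\le T$,
$$r\nu^2-\mathbb E\operatorname{tr}\Sigma_t\overset{(a)}\le\frac{\epsilon^2\nu^4}{\sigma^2}\sum_{j=1}^T\mathbb E|u_j|^2\overset{(b)}\le\frac{\epsilon^2\nu^4}{\sigma^2}\cdot\frac kw\cdot\frac{6T}r=\frac{96}{196}\,r\nu^2 .$$
Here (a) follows from Eq. (13) and $\Sigma_j\preceq\nu^2I$. For (b), given $(\mathcal H_j,W_j)$, the point $x_j$ is fixed and each coordinate lies in $M_j$ with probability at most $k/w$.

Thus $\mathbb E\operatorname{tr}\Sigma_t\ge r\nu^2/2=1/(2\lambda)$. By Eq. (16),
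$$\mathbb E\mathcal R\ge\frac{\epsilon kT}{2r\lambda}=\frac{\sqrt{kwrT}}{28\lambda}.$$
∎

### D.4 Proof of Theorem 4.5

Fix any $y_0\in Y$. In the real game, use the comparator $(\theta,y_0)$ if $\theta\in X$, and $(0,y_0)$ otherwise. The realized regret equals $\mathcal R$ on $\mathcal E$ and is always at least $-2T$.

The moment bounds after Eq. (15) give $\|\mathcal R\|_{L^2}\le T(\frac12+2\epsilon+\epsilon)\le T$. By Cauchy–Schwarz and Lemmas D.1 and D.2, the expected real regret is at least
$$\mathbb E\mathcal R-3T\sqrt{\Pr(\mathcal E^c)}\ge\frac{\sqrt{kwrT}}{280\ln T}-1 .$$
Some fixed value of $\theta$ attains at least this conditional expectation. That value specifies an admissible adversary and a deterministic comparator, which proves the first bound.

For the second bound, restrict to fixed sequences of losses $f_t(x,y)=\langle g_t,y\rangle$ with $\|g_t\|_*\le1$. For any learner, $\mathbb Ey_t\in Y$ is a deterministic function of $g_1,\dots,g_{t-1}$. It defines a full-information strategy with the same regret. Hence $\mathfrak R_T\ge\mathcal L_T$. ∎
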